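# Covariate-informed ELBOs Are Tight Exactly for Nilpotent Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The covariate-informed identifiable variational autoencoder (CI-iVAE) fits an additive-noise model by mixing a Gaussian encoder with a Gaussian posterior network. Its link to maximum likelihood rests on the assumption that its evidence lower bound (ELBO) can reach the log-likelihood. With Gaussian noise, only linear decoders are known to satisfy this assumption, but the model allows other noise densities. We determine all pairs of a continuous injective decoder and a positive continuous noise density that satisfy it, in every dimension. The decoder must be a logarithm, $f(z)=f(0)+\log(1+Mz)$, computed in a commutative nilpotent algebra, and the noise must be Gaussian after exponentiation in the same algebra. Conversely, every such model is tight. Thus non-polynomial decoders are never tight, while every polynomial map is an affine image of a tight decoder. With diagonal covariances, the attainable maps are exactly the polynomials whose latent components interact at most in pairs.

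## 1 Introduction

Identifiable variational autoencoders (iVAEs, Khemakhem et al., 2020) model observations as a nonlinear mixture of latent independent components (ICs) plus noise. Covariates change the distribution of the ICs, and this variation makes the model identifiable. The guarantee concerns the likelihood, whereas training maximizes an ELBO. To connect the two, one assumes that the variational family contains the true posterior.

Kim, Liu and Wei (2023) introduced the CI-iVAE to counter posterior collapse in iVAEs. It mixes a covariate-free encoder $q_\phi(z|x)$ with a posterior network $q_\phi(z|x,u)$, using the best weight for each sample. Their Proposition 4 shows that the resulting ELBO reaches the log-likelihood under the assumption above. Their implementation, following Zhou and Wei (2020), uses a Gaussian encoder, a Gaussian label prior $p(z|u)$, and the product form

$$q_\phi(z|x,u)\propto q_\phi(z|x)\,p(z|u).\tag{1}$$

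We ask: **for which mixing functions and noise densities can this Gaussian ELBO reach the log-likelihood?**

The Gaussian-noise case suggests that the answer is "only linear ones" (Shekhovtsov et al., 2022), which would leave no exact instance of nonlinear ICA. This turns out to be false. Curvature of the noise density can cancel curvature of the mixing function, and we classify every way in which this can happen. No noise level is sent to zero, and neither the decoder nor the noise is assumed to be smooth or parametric.

This paper makes four contributions:

- We show that, with three or more label priors, samplewise mixing does not enlarge the class of tight models.
- We classify the tight models by commutative nilpotent algebras.
- We obtain nonlinear, identifiable model classes in which (1) is exact for every parameter value.
- We determine which nonlinearities are attainable with full covariances and with diagonal covariances.

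Appendix A contains the proofs.

## 2 Related Prior Work

### 2.1 Tightness of Evidence Lower Bounds

Lucas et al. (2019) showed that linear VAEs recover probabilistic PCA. The closest work to ours is that of Shekhovtsov et al. (2022). Using a theorem of Arnold and Strauss (1991), they proved that a tight VAE with exponential family encoder and decoder has a log-density that is bilinear in the prescribed sufficient statistics. For diagonal Gaussian encoders and isotropic Gaussian noise, they deduced that the decoder is affine. When the noise density is arbitrary, no sufficient statistics are prescribed, and their theorem does not say which bilinear models have additive noise. We solve that problem.

Another line of work studies approximate tightness as the noise vanishes (Dai and Wipf, 2019; Reizinger et al., 2022). Our results concern exact tightness at a fixed noise distribution.

### 2.2 Location Families and Nilpotent Algebras

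Dynkin (1951) and Ferguson (1962) characterized univariate location families that are exponential families. We borrow the idea of studying the space spanned by translates of the log-density. In our setting the location is confined to an unknown curved set, so even the finite dimension of this space needs proof.

The correspondence between commutative nilpotent algebras and abelian group actions is known in algebra and geometry (Hassett and Tschinkel, 1999; Caranti et al., 2006). Turning convolution into addition by a logarithm is the principle of cepstral analysis (Oppenheim et al., 1968). Our construction of tight models uses these mechanisms. The main result is the converse, that Gaussian posteriors force this structure.

## 3 Main Results

### 3.1 Preliminaries

#### 3.1.1 Basic Notations and Assumptions

Let $X\in\mathbb R^n$, $U$ and $Z\in\mathbb R^d$ be the observations, covariates and ICs, generated by

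$$Z|U\sim p(z|u),\qquad X=f(Z)+\epsilon.$$

We assume the following throughout.

- **(C1)** The mixing function $f$ is continuous and injective.
- **(C2)** The noise is independent of $(Z,U)$ and has a positive continuous density $p_\epsilon$.
- **(C3)** Each label prior is a nondegenerate Gaussian, and $u\mapsto p(\cdot|u)$ takes at least three values on every set of probability one.

For comparison, the usual iVAE rank condition for Gaussian means and variances requires $2d+1\ge3$ distinct label priors. We call a polynomial *quadratic* if its degree is at most two.

#### 3.1.2 Covariate-informed Identifiable VAEs

The expected difference between the log-likelihood and the CI-iVAE objective is

$$\mathcal G(\phi)=\mathbb E_{p(x,u)}\min_{\alpha\in[0,1]}\mathcal D_{\rm KL}\big(\alpha q_\phi(z|x)+(1-\alpha)q_\phi(z|x,u)\,\big\|\,p(z|x,u)\big).$$

Both components are nondegenerate Gaussians whose parameters are arbitrary measurable functions of their inputs. We do not impose (1), so our necessary conditions hold with or without it.

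**Definition 1.** (Tightness) The model is *tight* if $\inf_\phi\mathcal G(\phi)=0$. It is *diagonally tight* if the label priors have diagonal covariances and the infimum over components with diagonal covariances is zero.

### 3.2 Motivation

We first reduce tightness to a functional equation.

**Proposition 1.** *The model is tight if and only if*

$$z\mapsto\log p_\epsilon(x-f(z))\ \text{ is quadratic for every }x.\tag{2}$$

*If it is diagonally tight, the Hessian of this polynomial is diagonal.*

Under (2), the choice $\alpha=0$ is already exact. Hence the CI-iVAE and the Gaussian iVAE have the same tight models. Appendix A.1 shows that this can fail with only two label priors.

Equation (2) has nonlinear solutions. Let $G_1,G_2$ be independent standard normal variables and set

$$f(z)=(z,z^2),\qquad \epsilon=(G_1,\;G_2-G_1^2).$$

This noise is a twisted Gaussian of the kind used by Haario et al. (1999). Solving $x=f(z)+\epsilon$ gives $G_1=x_1-z$ and $G_2=x_2+x_1^2-2x_1z$, both affine in $z$. So (1) is the true posterior for every Gaussian label prior when

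$$q_\phi(z|x)=\mathcal N\left(\frac{x_1+2x_1(x_2+x_1^2)}{1+4x_1^2},\ \frac1{1+4x_1^2}\right).$$

We next identify the structure behind this cancellation.

### 3.3 Logarithmic Models

A *nilpotent algebra* is a finite-dimensional real vector space $V$ with a commutative, associative, bilinear product for which all sufficiently long products vanish. After adjoining a unit, the series

$$\exp v=\sum_{k\ge0}\frac{v^k}{k!},\qquad\log(1+v)=\sum_{k\ge1}\frac{(-1)^{k-1}v^k}{k}$$

terminate. They are mutually inverse polynomial bijections between $V$ and $1+V$. For a subspace $V\subset\mathbb R^n$, we write $x=x_V+x_\perp$ for the orthogonal decomposition.

**Definition 2.** (Logarithmic model) The model is *logarithmic* if there are a subspace $V\subset\mathbb R^n$, a nilpotent algebra structure on $V$, and an injective linear map $M:\mathbb R^d\to V$ such that:

1. $f(z)=f(0)+\log(1+Mz)$;
2. given almost any value of $\epsilon_\perp$, the vector $\exp(-\epsilon_V)-1$ is a nondegenerate Gaussian on $V$.

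The zero product gives linear models. The product $e_1^2=-2e_2$, $e_1e_2=e_2^2=0$ gives the example above.

**Proposition 2.** *In a logarithmic model, $q_\phi(z|x)\propto p_\epsilon(x-f(z))$ is a nondegenerate Gaussian for almost every $x$. With this encoder and the product form (1), $\mathcal G(\phi)=0$.*

These exact posteriors do not collapse, since their precision strictly exceeds that of the label prior. Our main theorem states that there are no other tight models.

**Theorem 1.** *A model is tight if and only if it is logarithmic. One may take $V=\operatorname{span}\{f(z)-f(0):z\in\mathbb R^d\}$, and then $f$ determines both $M$ and the product on $V$.*

That is, the decoder dictates the shape of the noise along $V$. Only a conditional mean and covariance remain free.

**Theorem 2.** *Suppose the model is tight.*

*(a) The mixing function is a polynomial of degree at most $n$. If $d=1$, it is an injective affine image of $(z,z^2,\dots,z^r)$ for some $r$.*

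*(b) If the noise is symmetric about a point, or log-concave, then the mixing function is affine.*

In particular, no choice of noise makes a non-affine piecewise linear decoder tight. On the other hand, tight models are expressive when the observation dimension is large.

**Theorem 3.** *Let $F:\mathbb R^d\to\mathbb R^k$, and allow $n$ to be arbitrary.*

*(a) $F$ is an affine image of the mixing function of a tight model if and only if $F$ is a polynomial.*

*(b) $F$ is an affine image of the mixing function of a diagonally tight model if and only if $F$ is a polynomial in which each monomial involves at most two latent coordinates.*

That is, diagonal encoders can be exact for interactions $z_1^az_2^b$ of any degree, but never for $z_1z_2z_3$.

Finally, tightness is compatible with identifiability. Fix a nilpotent algebra structure on $\mathbb R^n$ and the noise $\epsilon=-\log(1+G)$, where $G$ is a nondegenerate Gaussian. Consider all decoders $c+\log(1+Mz)$ with $M$ injective. By Proposition 2, the hypothesis of Proposition 4 of Kim et al. (2023) holds throughout this class.

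**Proposition 3.** *If two models in this class have the same $p(x|u)$, their decoders satisfy $f=\tilde f\circ A$ for an invertible affine map $A$.*

## 4 Examples

### 4.1 Testing a Given Decoder

For an injective polynomial $f$ and a multi-index $\beta\ne0$, put

$$c_\beta=\frac{(-1)^{|\beta|-1}}{(|\beta|-1)!}\,\partial^\beta f(0).\tag{3}$$

In a logarithmic model, $c_\beta=\prod_i(Me_i)^{\beta_i}$. By Theorem 1, some noise makes $f$ tight exactly when the rule $c_\beta c_{\beta'}=c_{\beta+\beta'}$ defines a bilinear product. This is the linear algebra condition

$$\sum_\beta r_\beta c_\beta=0\quad\Longrightarrow\quad\sum_\beta r_\beta c_{\beta+e_i}=0\ \text{ for all }i.$$

This test and the proof of Theorem 3 give the following answers.

| Mixing function | Tight for some noise | Diagonally tight for some noise |
|---|---|---|
| $(z,z^2,z^3)$ | Yes | Yes |
| $(z,z^3)$ | No | No |
| $(z_1,z_2,z_1^2-z_2^2,2z_1z_2)$ | Yes | Yes |
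| $(z_1,z_2,z_3,z_1z_2,z_1z_3,z_2z_3,z_1z_2z_3)$ | Yes | No |

### 4.2 Autoregressions

Let $V$ have basis $t,\dots,t^n$ with $t^{n+1}=0$. Take $Mz=-\sum_{i\le d}z_it^i$ and $\exp(-\epsilon)=1+\sum_kG_kt^k$. The coefficients of $Y=\exp(-X)$ satisfy

$$Y_k=\sum_{i\le d}Z_iY_{k-i}+G_k\qquad(1\le k\le n),$$

with $Y_0=1$ and $Y_k=0$ for $k<0$. Thus $-X$ is the truncated cepstrum of a Gaussian autoregression whose coefficients are the ICs. Theorem 1 says that every tight model has this form, with time shifts replaced by multiplication in a nilpotent algebra.

## 5 Discussion

We classified the additive-noise models for which the Gaussian CI-iVAE objective reaches the log-likelihood. They include polynomial decoders of every degree. The nonlinear ones require asymmetric, non-log-concave noise matched to the decoder, which explains why they do not appear in analyses with Gaussian noise.

For every other model satisfying (C1)–(C3), the optimal gap is strictly positive. We do not bound its size, and it may be small. A quantitative version of Theorem 1 remains open, as does the classification for mixtures in which several components see the covariates.

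## A Details on Theoretical Results

After translating the observations, we assume $f(0)=0$, except in Proposition 3.

### A.1 Further Theoretical Results

The number three in (C3) cannot be lowered. Let $U=\pm1$, $Z|U\sim\mathcal N(U,1)$ and $f(z)=(z,0)$. Take independent noise coordinates $\epsilon_1\sim\frac12\mathcal N(1,1)+\frac12\mathcal N(-1,1)$ and $\epsilon_2\sim\mathcal N(0,1)$. The true posterior is a mixture of $\mathcal N(x_1/2,1/2)$ and $\mathcal N(x_1/2+u,1/2)$. The first component does not depend on $u$, so the CI-iVAE gap is zero although (2) fails.

### A.2 Proofs of Propositions

#### A.2.1 Proof of Proposition 1

Under (2), the posterior density is the exponential of a quadratic, hence Gaussian. So $\alpha=0$ gives zero gap.

Conversely, choose $\phi_m$ with $\sum_m\mathcal G(\phi_m)<\infty$. By Pinsker's inequality, the optimal mixtures converge in $L^1$ to $p(z|x,u)$ for almost every $(x,u)$. Since $p(x|u)>0$, for Lebesgue-almost every $x$ this holds for almost every $u$. Fix such an $x$ and three such values $u_1,u_2,u_3$ with distinct label priors.

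Pass to a subsequence along which the three mixture weights converge. A component with positive limiting weight is bounded by a constant times an $L^1$-convergent sequence. It is therefore uniformly integrable and loses no mass at infinity. Its mean and covariance stay in a compact set of nondegenerate parameters, so along a further subsequence it converges to a Gaussian. Each $p(z|x,u_i)$ is thus a mixture of at most two limiting Gaussians.

Exponentials of polynomials with pairwise nonconstant differences are linearly independent, as one sees by comparing growth along a generic ray. Suppose (2) fails at $x$. Then

$$p_\epsilon(x-f(z))=e^{P_1(z)}+e^{P_2(z)}$$

for quadratics with nonconstant difference. None of the three posteriors is Gaussian, so all three limiting weights lie in $(0,1)$. Hence $q_{\phi_m}(\cdot|x)$ has a Gaussian limit $q$. By linear independence, for each $i$ there is $k\in\{1,2\}$ with $q\propto e^{P_k}p(\cdot|u_i)$. Two indices $i$ share the same $k$, so their label priors coincide, a contradiction.

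Thus (2) holds for almost every $x$, and by continuity for every $x$. In the diagonal case, the Gaussian posterior equals one of the limiting diagonal Gaussians. Subtracting the prior precision, and using continuity again, proves the last assertion. ∎

#### A.2.2 Proof of Proposition 2

The derivative of $v\mapsto\exp v$ is multiplication by $\exp v$. This is the identity plus a nilpotent map, so its determinant is one. Condition 2 of Definition 2 is therefore equivalent to

$$\log p_\epsilon(x_\perp-v)=c-\tfrac12\|\exp v-\mu\|^2\qquad(v\in V)\tag{4}$$

for almost every $x_\perp$. Here the constant $c$, the point $\mu\in1+V$ and the Euclidean norm on $V$ may depend on $x_\perp$. Substituting $v=f(z)-x_V$ gives

$$\log p_\epsilon(x-f(z))=c-\tfrac12\|\exp(-x_V)(1+Mz)-\mu\|^2.$$

This is quadratic in $z$, with precision matrix $\Lambda(x)$ given by

$$z^\top\Lambda(x)z=\|\exp(-x_V)Mz\|^2.\tag{5}$$

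It is positive definite because $M$ is injective and $\exp(-x_V)$ is invertible. By Bayes' rule, (1) is the true posterior. ∎

#### A.2.3 Proof of Proposition 3

Fix $u$. All variables involved have finite moments, and the noise is the same in both models. By induction on the order, $f(Z)$ and $\tilde f(\tilde Z)$ have the same moments. The Gaussian vectors $\exp f(Z)=e^c(1+MZ)$ and $\exp\tilde f(\tilde Z)$ therefore have the same mean and covariance, and hence the same support. Both $\exp\circ f$ and $\exp\circ\tilde f$ are affine bijections onto this support. Take $A=(\exp\circ\tilde f)^{-1}\circ\exp\circ f$. ∎

### A.3 Proofs of Theorems

#### A.3.1 Proof of Theorem 1

We use two lemmas. The first shows that the solutions of (2) are polynomial. The second shows that they are quadratic in suitable coordinates.

Identify $v\in V$ with the directional derivative $\partial_v$, so that $\operatorname{Sym}(V)$ is the ring of constant-coefficient differential operators on $V$. For a polynomial $k$ on $V$, let $\mathcal A_k=\operatorname{Sym}(V)/\operatorname{Ann}(k)$. This algebra is finite-dimensional, and the images of elements of $V$ are nilpotent.

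**Lemma 1.** *Let $f:\mathbb R^d\to V$ be continuous, with $f(0)=0$ and image spanning $V$. Let $h:V\to\mathbb R$ be continuous with $\int_Ve^h<\infty$. Suppose $z\mapsto h(v+f(z))$ is quadratic for every $v$. Then:*

*(i) $h$ and $f$ are polynomials;*

*(ii) $V$ embeds in $\mathcal A_h$, and $z\mapsto\exp f(z)\in\mathcal A_h$ is quadratic;*

*(iii) $h$ is bounded above along every polynomial curve.*

*Proof.* Let $\mathcal H$ be the space of smooth $k$ for which $k(v+f(z))$ is quadratic in $z$ for every $v$. It is translation invariant and contains all mollifications of $h$. By integrability, $h$ is not invariant along any nonzero direction.

*Step 1: $f$ is smooth.* The differentials $dk(0)$, $k\in\mathcal H$, span $V^*$. Otherwise, by translation invariance, some nonzero $\partial_v$ would annihilate $\mathcal H$ and hence $h$. So a tuple $K$ of elements of $\mathcal H$ is a local diffeomorphism at $0$. For each $z_0$, the map $z\mapsto K(f(z)-f(z_0))$ is polynomial. Since $f$ is continuous, it is smooth near $z_0$.

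*Step 2: $h$ is an exponential polynomial.* For $|\beta|=3$, the chain rule gives operators $P_{\beta,z}\in\operatorname{Sym}(V)$ such that, for every smooth $k$,

$$\partial_z^\beta\,k(v+f(z))=(P_{\beta,z}k)(v+f(z)).$$

Let $I$ be the ideal they generate. A smooth function lies in $\mathcal H$ exactly when $I$ annihilates it, and $I$ annihilates $h$ as a distribution.

Let $\Xi\subset V^*\otimes\mathbb C$ be the zero set of $I$. For $\xi\in\Xi$, the function $N_\xi(z)=e^{\xi(f(z))}$ is a complex quadratic with no real zeros. We claim that $\Xi$ is bounded.

The argument of $N_\xi(sz)$ changes by at most $2\pi$ for $s\in[0,1]$. Thus $|\operatorname{Im}\xi(f(z))|\le2\pi$, which bounds $\operatorname{Im}\xi$ because $f$ spans $V$.

For the real part, fix a point $z$ and a ball $B$. Equivalence of norms on quadratics gives

$$\operatorname{Re}\xi(f(z))\le C_{z,B}+\sup_B\operatorname{Re}\xi\circ f.$$

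If $\operatorname{Re}\xi$ were unbounded, a limit $\eta\ne0$ of its normalizations would satisfy $\eta(f(z))\le\sup_B\eta\circ f$ for all $z$ and $B$. Shrinking $B$ shows that $\eta\circ f$ is constant, hence zero. This contradicts the spanning assumption.

A bounded complex affine algebraic set is finite. By the Nullstellensatz, $I$ has finite codimension. The derivatives of $h$ thus span a finite-dimensional space, and a basis of it solves a first-order linear system with constant coefficients. Consequently,

$$h(v)=\sum_{\xi\in\Xi}h_\xi(v)e^{\xi(v)}$$

with polynomials $h_\xi$. The ideal $I$ annihilates each summand separately, so $h_0\in\mathcal H$.

*Step 3: polynomial solutions.* Let $k\in\mathcal H$ be a polynomial. The kernel of $V\to\mathcal A_k$ is $V_k=\{v:\partial_vk=0\}$. Taylor's formula gives $\exp(f(z))k=k(\cdot+f(z))$, and $P\mapsto Pk$ is injective on $\mathcal A_k$. Hence $\exp f(z)\in\mathcal A_k$ is quadratic in $z$. Taking the terminating logarithm shows that $f$ modulo $V_k$ is polynomial.

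*Step 4: there are no nonzero frequencies.* Suppose $\Xi'=\Xi\setminus\{0\}$ is nonempty. By Gordan's alternative, one of two cases holds.

In the first case, some $v\in V_{h_0}$ has $\operatorname{Re}\xi(v)<0$ for all $\xi\in\Xi'$. Then $h(w+sv)\to h_0(w)$ as $s\to\infty$, for every $w$. This contradicts integrability.

In the second case, a convex combination $\sum_{\Xi'}\omega_\xi\operatorname{Re}\xi$ vanishes on $V_{h_0}$. By Step 3, $\sum\omega_\xi\log|N_\xi(z)|$ is then a polynomial. Each $N_\xi$ is nonconstant, because $f$ is continuous and spans $V$. So along a generic ray the sum is asymptotic to a positive multiple of $\log s$, which is impossible for a polynomial.

Thus $h=h_0$. Since $V_h=0$, Step 3 gives (i) and (ii).

*Step 5: the upper bound.* The gradient of $h$ grows polynomially, so $h\ge h(v)-1$ on a ball of radius $(2+|v|)^{-C}$ around $v$. Integrability gives $h(v)\le C'\log(2+|v|)$. A univariate polynomial with a logarithmic upper bound is bounded above, which proves (iii). ∎

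We next introduce a universal version of the quadratic $\exp f(z)$. Let $R=\mathbb R[a_i,b_{ij}]$, where $1\le i,j\le d$ and $b_{ij}=b_{ji}$. Give $a_i$ weight one and $b_{ij}$ weight two, and let $\widehat R$ be the corresponding ring of formal series. Put

$$a(z)=\sum_ia_iz_i,\qquad b(z)=\sum_{i,j}b_{ij}z_iz_j,\qquad N(z)=1+2a(z)+b(z).$$

Let $D$ be the symmetric bilinear form with entries $D_{ij}=a_ia_j-b_{ij}$, and define

$$\Delta(z,w)=D(z,z)D(w,w)-D(z,w)^2,\qquad S_k(z)=\sum_\pm\big(a(z)\pm\sqrt{D(z,z)}\big)^k.$$

Each $S_k$ is a homogeneous polynomial of degree $k$ in $z$, with coefficients of weight $k$.

Let $\mathfrak n$ be the ideal of formal series in $t_1,\dots,t_d$ without constant term. Define a linear map $\sigma:\mathfrak n\to\widehat R$, degree by degree, by $\sigma((z\cdot t)^k)=S_k(z)$. For $g\in1+\mathfrak n$, put $E(g)=\exp\sigma(\log g)$. Then

$$E(gg')=E(g)E(g'),\qquad E(1+z\cdot t)=N(z).\tag{6}$$

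Consider linear functionals $\lambda$ on $\widehat R$ that depend only on terms of bounded weight. We call $\lambda$ *admissible* if $s\mapsto\lambda(E(g_s))$ is bounded above whenever the coefficients of $g_s\in1+\mathfrak n$ are polynomials in $s$.

**Lemma 2.** *If $\lambda$ is admissible, then $\lambda(E(g))$ is quadratic in the coefficients of $g$.*

*Proof. Step 1: an ideal of minors.* Define a graded homomorphism $\kappa:R\to\mathbb R[t,t']$ by $\kappa N(z)=(1+z\cdot t)(1+z\cdot t')$. Then $\kappa\sigma(\psi)=\psi(t)+\psi(t')$, so

$$\kappa E(g)=g(t)g(t').\tag{7}$$

Let $J=\ker\kappa$. If $\lambda(J)=0$, then $\lambda$ factors through $\kappa$, and (7) proves the lemma. It therefore suffices to show $\lambda(J)=0$.

The map $\kappa$ sends $a_i$ to $(t_i+t_i')/2$ and $D_{ij}$ to $y_iy_j$, where $y=(t-t')/2$. So $J$ is generated by the elements $D_{ij}D_{kl}-D_{ik}D_{jl}$. Indeed, these relations identify all monomials in $D$ with the same multiset of indices, and distinct multisets have independent images.

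The elements $\Delta(z,w)$ also generate $J$. They lie in $J$, and polarizing them gives $2D_{ij}D_{kl}-D_{ik}D_{jl}-D_{il}D_{jk}$. Differences of these expressions give the generators above.

*Step 2: one coefficient.* Fix $z\ne0$ and $w$, and expand

$$E\big(1+s\,z\cdot t+\eta\,(w\cdot t)^2\big)=\sum_{k,l\ge0}E_{kl}\,s^k\eta^l.$$

The coefficient $E_{kl}$ has weight $k+2l$. By (7), $E_{kl}\in J$ when $k+l\ge3$. By (6), $E_{k0}=0$ for $k\ge3$.

Write $a=a(z)$, $b=b(z)$ and $\rho^2=a^2-b$. We claim that, for $k\ge2$,

$$E_{k1}=(-1)^{k+1}\Delta(z,w)\int_{-1}^1(a+\rho y)^{k-2}(1-y^2)\,dy.\tag{8}$$

Only even powers of $\rho$ survive the integration, so (8) is a polynomial identity. It suffices to check it at real values of the variables with $\rho>0$.

Differentiating at $\eta=0$ gives

$$\sum_kE_{k1}s^k=N(sz)\sum_{m\ge0}(-s)^mT_m,\qquad T_m=\sigma\big((z\cdot t)^m(w\cdot t)^2\big)=\frac{\partial_w^2S_{m+2}(z)}{(m+2)(m+1)},$$

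where $\partial_w$ differentiates in $z$ along $w$. Put $r_\pm=a\pm\rho$. Since $\partial_w^2r_\pm=\pm\Delta(z,w)/\rho^3$,

$$T_m=\sum_\pm r_\pm^m(\partial_wr_\pm)^2+\frac{\Delta(z,w)}{\rho^3}\int_{r_-}^{r_+}r^m\,dr.$$

In $E_{k1}=(-1)^k(T_k-2aT_{k-1}+bT_{k-2})$, the sums over $\pm$ cancel because $r_\pm^2-2ar_\pm+b=0$. Substituting $r=a+\rho y$ in the remaining integral gives (8). In particular, modulo the ideal generated by the $b_{ij}\Delta(z,w)$,

$$E_{k1}\equiv(-1)^{k+1}C_k\,\Delta(z,w)\,a(z)^{k-2},\qquad C_k=\int_{-1}^1(1+y)^{k-2}(1-y^2)\,dy>0.\tag{9}$$

*Step 3: the case $d=2$.* Here $J$ is generated by $\Delta=\det D$, and $\Delta(z,w)=\det(z,w)^2\Delta$. We use induction on the largest weight on which $\lambda$ is nonzero. The claim is trivial below weight four.

By (6), $s\mapsto\lambda(E(g(1+s\,w\cdot t)))$ is quadratic, with coefficient of $s^2$ equal to $\lambda(b(w)E(g))$. By admissibility, this coefficient is nonpositive for all $g$. So $\lambda(b(w)\,\cdot)$ is admissible and has smaller top weight. By induction and polarization,

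$$\lambda(b_{ij}J)=0\quad\text{for all }i,j.\tag{10}$$

Suppose $\lambda(J)\ne0$, and let $m\ge4$ be the largest weight in which $\lambda$ is nonzero on $J$. Powers of linear forms span the homogeneous polynomials in $a_1,a_2$. So (10) gives $z\ne0$ with $\lambda(\Delta\,a(z)^{m-4})\ne0$. Choose $w$ with $\det(z,w)=1$. By (9) and (10), $\lambda(E_{m-2,1})\ne0$.

Consider the polynomial $P(s,\eta)=\sum\lambda(E_{kl})s^k\eta^l$. A nonzero term with $k+l\ge3$ must have $l\ge1$ and $k+2l\le m$. Hence $P$ has degree $m-1$, and its only term of that degree is

$$\lambda(E_{m-2,1})\,s^{m-2}\eta.$$

One of $P(s,s)$ and $P(s,-s)$ therefore tends to $+\infty$ as $s\to\infty$. This contradicts admissibility, so $\lambda(J)=0$.

*Step 4: general $d$.* Fix $z,w\in\mathbb R^d$ and $g\in1+\mathfrak n$. Let $\iota$ map the ring for $d=2$ into $R$ by $N(s_1,s_2)\mapsto N(s_1z+s_2w)$. Checking $\sigma$ on powers of linear forms shows that $\iota E(g')=E(g'(z\cdot t,w\cdot t))$ for every two-variable series $g'$. By (6), the functional $\lambda(\iota(\cdot)E(g))$ is admissible. Step 3 gives

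$$\lambda(\Delta(z,w)E(g))=0.$$

Take $g=\prod_j(1+z^{(j)}\cdot t)$ with arbitrarily many factors, so that $E(g)=\prod_jN(z^{(j)})$. Comparing coefficients in the $z^{(j)}$ yields $\lambda(\Delta(z,w)R)=0$. Hence $\lambda(J)=0$. ∎

We can now prove Theorem 1. Proposition 2 gives sufficiency. For necessity, let $V$ be the span of the image of $f$. For almost every $x_\perp$, the function $h(v)=\log p_\epsilon(x_\perp-v)$ has $\int_Ve^h<\infty$. Fix such an $x_\perp$. By Proposition 1, Lemma 1 applies.

*The log-density is quadratic in $g$.* By Lemma 1(ii), there is a homomorphism $\pi:\widehat R\to\mathcal A_h$ with $\pi N(z)=\exp f(z)$. It kills all large weights, because the nonconstant coefficients of $\exp f(z)$ are nilpotent. Put $\tau=\pi\sigma$. Taking logarithms gives

$$\tau\big(\log(1+z\cdot t)\big)=f(z).\tag{11}$$

Comparing coefficients shows that $\tau(t^\beta)=c_\beta$, with $c_\beta$ as in (3). Thus $\tau$ maps $\mathfrak n$ onto $V$, kills all large degrees, and depends only on $f$.

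Define $\lambda(r)=(\pi(r)h)(0)$. Taylor's formula gives $\lambda(E(g))=h(\tau\log g)$, so $\lambda$ is admissible by Lemma 1(iii). By Lemma 2, this function of $g$ is quadratic. It depends on finitely many coefficients and is bounded above on every line. Completing the square gives

$$h(\tau\log g)=c-\tfrac12\|g-\mu\|^2,\tag{12}$$

where $\mu\in1+\mathfrak n$ and $\|\cdot\|$ is a Euclidean seminorm on $\mathfrak n$. Let $W$ be its null space.

*The kernel of $\tau$ is an ideal.* Let $\tau y=0$. By (12), $\|e^{sy}g-\mu\|$ is constant in $s$. Modulo $W$, the curve $e^{sy}g-\mu$ is polynomial and bounded, hence constant. Differentiating at $s=0$ gives $yg\in W$ for every $g\in1+\mathfrak n$. So the ideal $(y)$ lies in $W$.

Now let $y'\in(y)$. Then $e^{sy'}g-g\in(y)\subset W$, and (12) gives

$$h(\tau\log g+s\,\tau y')=h(\tau\log g)$$

for all $s$ and $g$. Since $\tau\log g$ ranges over $V$, integrability forces $\tau y'=0$. Thus $\ker\tau$ is an ideal contained in $W$.

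*Conclusion.* Give $V\cong\mathfrak n/\ker\tau$ the quotient product, and put $Mz=\tau(z\cdot t)$. This is a nilpotent algebra, and it does not depend on $x_\perp$. Equation (11) becomes $f(z)=\log(1+Mz)$, and $M$ is injective because $f$ is. Equation (12) descends to (4), at first with a seminorm. Since $\exp$ preserves volume and $e^h$ is integrable, this seminorm is a norm. The model is therefore logarithmic.

For uniqueness, any such representation has $Me_i=c_{e_i}$ and $c_\beta c_{\beta'}=c_{\beta+\beta'}$, and the $c_\beta$ span $V$. ∎

#### A.3.2 Proof of Theorem 2

(a) If $y^r\ne0=y^{r+1}$, then $y,\dots,y^r$ are linearly independent. To see this, multiply a relation with lowest term $y^j$ by $y^{r-j}$. Hence $r\le n$ for every $y=Mz$, which bounds the degree. For $d=1$, the coefficients of $f(z)=\sum_{k\le r}(-1)^{k-1}z^k(Me_1)^k/k$ are independent, which gives the stated form.

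(b) If $f$ is not affine, some $y=Mz$ has $y^2\ne0$. Let $h(v)$ denote the function in (4). Symmetry of the noise and (2) would make $h(-f(sz))$ quadratic in $s$. However,

$$h(-f(sz))=c-\tfrac12\|(1+sy)^{-1}-\mu\|^2$$

has degree at least four. Log-concavity would give

$$c-\tfrac12\|(1-s^2y^2)^{1/2}-\mu\|^2=h\Big(\frac{f(sz)+f(-sz)}2\Big)\ge\frac{h(f(sz))+h(f(-sz))}2.$$

The right side is quadratic, while the left side tends to $-\infty$ at least as fast as a negative multiple of $s^4$. Both cases are impossible. ∎

#### A.3.3 Proof of Theorem 3

(a) Necessity follows from Theorem 2. For sufficiency, take $V=\mathfrak n/\mathfrak n^{r+1}$ with $r\ge\max(2,\deg F)$, and $Mz=z\cdot t$. The coordinates of $\log(1+Mz)$ are nonzero multiples of all monomials of degrees $1,\dots,r$. With $\epsilon=-\log(1+G)$ for a standard Gaussian $G$, Proposition 2 applies.

(b) Suppose the model is diagonally tight, and write $t_i=Me_i$. By Proposition 1 and (5), there is an inner product on $V$ with $\langle t_ig,t_jg\rangle=0$ for $i\ne j$ and all $g\in1+V$. Homogeneity, continuity and polarization give

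$$\langle t_ig,t_jg'\rangle=-\langle t_jg,t_ig'\rangle\qquad(g,g'\in\mathbb R\oplus V).$$

For distinct $i,j,k$, apply this identity to the pairs $(i,j)$, $(j,k)$ and $(k,i)$ in turn:

$$\|t_it_jt_k\|^2=-\langle t_j^2t_k,\,t_i^2t_k\rangle=\langle t_jt_k^2,\,t_i^2t_j\rangle=-\|t_it_jt_k\|^2.$$

So $t_it_jt_k=0$, and no monomial of $\log(1+\sum_iz_it_i)$ involves three coordinates.

For the converse, the case $d=1$ follows from (a). Let $d\ge2$ and $r\ge\max(2,\deg F)$. For each $i<j$ and $\ell\in\{1,\dots,r+1\}$, take a copy of $\zeta\mathbb C[\zeta]/(\zeta^{r+1})$, regarded as a real algebra. Let $V$ be the direct sum of these copies, with squared norm equal to the sum of the squared moduli of all coefficients. Put

$$Mz=\big((z_i+\mathrm i\ell z_j)\zeta\big)_{i,j,\ell},\qquad\epsilon=-\log(1+G),$$

where $G$ is standard Gaussian on $V$. For $g\in1+V$ with blocks $g_{ij\ell}$,

$$\|gMz\|^2=\sum_{i<j,\ \ell}(z_i^2+\ell^2z_j^2)\,\|\zeta g_{ij\ell}\|^2.$$

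By (5), the exact encoder is diagonal, so the model is diagonally tight for any diagonal label priors. The coordinates of $f$ are nonzero multiples of the real and imaginary parts of $(z_i+\mathrm i\ell z_j)^k$ for $k\le r$. By the Vandermonde determinant in $\ell$, these span all monomials $z_i^az_j^b$ with $1\le a+b\le r$. Hence $F$ is an affine image of $f$. ∎
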